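# More CAVI cycles can require stronger signals in grouped penalized credible region selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the signal strength needed by the variational grouped penalized credible region method of Yu and Dang (2026), as a function of the number $t$ of coordinate ascent (CAVI) cycles. There are $p=o(n)$ predictors in $G$ groups of size at most $d$, where $d\ge2$ is fixed, and $q\to\infty$ groups are active. The design is well conditioned, and CAVI starts from least squares. We show that the smallest squared group signal, in standard error units, must in the worst case be at least of order
$$\sqrt q+\min\left\{q^{3/2}\,\frac{\{(d+1)/2\}^t}{n\tau},\ q^{3/4}\right\},$$
where $\tau$ is the global shrinkage parameter. Below this order there is a nearly orthogonal design on which, with probability tending to one, no credible level selects the true groups. When $n\tau\ge1$, the bound $q^{3/4}$ also holds at every fixed point of CAVI. For $q\ge(\log G)^6$ and $n\tau\ge1$ we prove a matching upper bound. It holds for every $t$ under a weak dependence condition on the inactive groups. It holds without that condition when $t$ is fixed and $\tau$ is in the range used by Yu and Dang. Consequently, there are regression problems on which two cycles give consistent selection and a long run does not.

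## 1 Introduction

Suppose that a centered response $y\in\mathbb R^n$ follows the grouped regression model
$$y=\sum_{g=1}^G X_g\beta_g^0+\epsilon, \tag{1}$$
where $X_g$ has $p_g$ columns and the noise level is $\sigma$. A group may hold a spline basis or the contrasts of a factor. The aim is to recover $S=\{g:\beta^0_g\ne0\}$. We write $q=|S|$ and $p=\sum_gp_g$, and we let $u$ be a lower bound for $\sqrt n\|\beta_g^0\|/\sigma$ over $g\in S$.

Standard frequentist tools for this problem are the group lasso (Yuan and Lin, 2006) and its adaptively weighted versions (Zou, 2006; Wei and Huang, 2010). A Bayesian analysis with a continuous prior needs a separate sparsification step. The penalized credible region of Bondell and Reich (2012) provides one, by searching for a sparse point in a posterior ellipsoid. Zhang and Bondell (2018) extended it to global-local priors.

Yu and Dang (2026) introduced a grouped version, VGPenCR, whose ellipsoid comes from $t$ cycles of coordinate ascent variational inference (CAVI) under the grouped horseshoe prior. They ask how many cycles are needed and whether additional cycles always help. Their theory recommends at least two cycles and favors running more. Its signal condition implies $u^2\gtrsim p$ for the weakest group, and $u^2\gtrsim q^2p$ when the active groups have equal norms.

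In this paper, we determine how far the signal requirement can be lowered when the credible level may be chosen freely. We keep $p=o(n)$, bounded eigenvalues and bounded group sizes $p_g\le d$, with $d\ge2$, and we start CAVI from least squares. The answer depends on $t$ through
$$\eta_t=\frac{\nu^t}{n\tau},\qquad \nu=\frac{d+1}{2}.$$

| Stage of the algorithm | Range | Worst-case order of $u^2$ that is necessary |
|---|---|---|
| Early | $\eta_t\le q^{-1}$ | $q^{1/2}$ |
| Intermediate | $q^{-1}\le\eta_t\le q^{-3/4}$ | $q^{3/2}\eta_t$, which grows by the factor $\nu$ per cycle |
| Late | $\eta_t\ge q^{-3/4}$ | $q^{3/4}$ |

The exponent $3/4$ has a short informal explanation. After enough cycles, CAVI shrinks an active group of size $u$ by about $1/u$. An inactive group whose correlation with each active group is of order $q^{-1/2}$ collects these biases, so its fitted norm is about $\sqrt q/u$. The sparsification step excludes such a group only if its squared fitted norm is below about $u^2/\sqrt q$. This requires $u^4\gtrsim q^{3/2}$.

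We make three contributions. (i) We prove the lower bounds in the table for $q\to\infty$. They hold simultaneously over the credible level, and over all $\tau$ and $t\ge2$ that reach a given value of $\eta_t$. (ii) For $n\tau\ge1$, we prove the late-stage bound at every CAVI fixed point, whatever the initialization. (iii) We prove an upper bound for $n\tau\ge 1$. It matches the whole table when $q\ge(\log G)^6$ and the inactive groups are weakly dependent, and Corollary 1 gives two regimes where the dependence condition is not needed.

Section 2 describes the prior and the sparsification step, and Section 3 gives the algorithm. Section 4 states the results. Section 5 gives an example in which selection breaks down at an explicit cycle, and Section 6 concludes. Complete proofs are in supplementary sections A to D.

## 2 Problem setup

The matrix $X=(X_1,\dots,X_G)$ is deterministic, with centered columns and full column rank. The centered errors are $\epsilon\sim N\{0,\sigma^2(I_n-J_n/n)\}$, where $J_n$ is the matrix of ones. The variance $\sigma^2>0$ is fixed and unknown. We write $\hat\beta_{LS}$ for the least squares estimator and $\mathrm{RSS}=\|y-X\hat\beta_{LS}\|^2$.

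### 2.1 Grouped horseshoe prior

The fitted model uses the prior of Xu et al. (2016) in the form
$$\beta_g\mid\sigma^2,b_g\sim N(0,\tau\sigma^2b_g^{-1}I_{p_g}),\quad b_g\mid c_g\sim\mathrm{Ga}(\tfrac12,c_g),\quad c_g\sim\mathrm{Ga}(\tfrac12,1),\quad\sigma^2\sim\mathrm{InvGa}(r,s).$$
The constants $r,s>0$ are fixed. The parameter $\tau>0$ may vary with $n$, but it is held constant within a run of CAVI.

### 2.2 Group penalized credible regions

Given a posterior mean $\mu_\beta$ and covariance $\Sigma_\beta$, the sparse estimate is
$$\tilde\beta=\operatorname*{argmin}_{\beta}\ (\beta-\mu_\beta)^\top\Sigma_\beta^{-1}(\beta-\mu_\beta)+\lambda\sum_{g=1}^G\sqrt{p_g}\,\frac{\|\beta_g\|}{\hat u_g^{\gamma}},\qquad\lambda\ge0. \tag{2}$$
VGPenCR uses $\gamma=2$. We allow any fixed $\gamma>1$. A group with $\hat u_g=0$ is set to zero.

By Lagrange duality, a minimizer of the penalty over the ellipsoid $(\beta-\mu_\beta)^\top\Sigma_\beta^{-1}(\beta-\mu_\beta)\le C$ is either zero or a solution of (2). A failure for all $\lambda$ is therefore a failure at all credible levels.

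Our results hold for any weights with
$$\|\mu_{\beta;g}\|\le\hat u_g\le\{\|\mu_{\beta;g}\|^2+\operatorname{tr}\Sigma_{\beta;gg}\}^{1/2}. \tag{3}$$
This covers the posterior mean of the norm, which defines VGPenCR. It also covers the norm of the posterior mean, which appears in the proofs of Yu and Dang.

## 3 Coordinate ascent variational inference

Let $m_g$ and $m$ be the variational means of $b_g$ and $1/\sigma^2$, and put $M=\tau^{-1}\mathrm{BlockDiag}(m_gI_{p_g})$. Cycle $t$ computes
$$
\begin{aligned}
m_g^{(t)}&=(p_g+1)\Big[\frac{2}{1+m_g^{(t-1)}}+\frac{m^{(t-1)}}{\tau}\big\{\|\mu_{\beta;g}^{(t-1)}\|^2+\operatorname{tr}\Sigma^{(t-1)}_{\beta;gg}\big\}\Big]^{-1},\\
\frac1{m^{(t)}}&=\frac{2s+\mu_\beta^{(t-1)\top}M^{(t-1)}\mu_\beta^{(t-1)}+p/m^{(t-1)}+\|y-X\mu_\beta^{(t-1)}\|^2}{2r+n+p},\\
\mu_\beta^{(t)}&=(X^\top X+M^{(t')})^{-1}X^\top y,\qquad
\Sigma_\beta^{(t)}=(X^\top X+M^{(t)})^{-1}/m^{(t)}.
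\end{aligned} \tag{4}
$$
Algorithm 1 of Yu and Dang corresponds to $t'=t-1$. Our proofs also cover the version $t'=t$, in which the mean uses the newest precisions.

Except in Theorem 2, we use the *least squares start*
$$m_g^{(0)}=0,\qquad m^{(0)}=\frac{n-p}{\mathrm{RSS}},\qquad\mu_\beta^{(0)}=\hat\beta_{LS},\qquad\Sigma^{(0)}_\beta=(X^\top X)^{-1}/m^{(0)}.$$
These starting values belong to the class (#) of Yu and Dang with probability tending to one.

### 3.1 Variational grouped penalized credible region

Let $\hat S(t,\tau,\lambda)$ be the set of nonzero groups of (2) when the moments from cycle $t$ are used. Our question is how large $u$ must be for some $\lambda$ to give $\hat S(t,\tau,\lambda)=S$.

## 4 Theoretical results

All limits are taken as $n\to\infty$, and $G,q,u,t,\tau$ may depend on $n$. We write $a\ll b$ for $a/b\to0$. Matrix norms are operator norms, and subscripts refer to group blocks. We put $A=X^\top X/n$.

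The closest consistency results are those of Zhang and Bondell (2018) and Yu and Dang (2026). Both prescribe the radius of the ellipsoid and assume $\sum_{g\in S}\|\beta_g^0\|^{-1}=O(\sqrt{n/p})$. Neither gives a necessary condition.

The closest negative result is that of van de Geer, Bühlmann and Zhou (2011; Lemma 6.3 and Example 6.1 of the arXiv version). Building on the irrepresentable condition (Zhao and Yu, 2006), they show that a weighted lasso needs, in the worst case, each inactive weight to dominate the Euclidean norm of the active weights. Our design is a grouped version of their type of example, and their condition already suggests our early-stage exponent. The new features here are the dependence on $t$ and the late-stage exponent, which come from the weights that CAVI produces.

That shrinkage of some coefficients can bias a correlated one is known as regularization-induced confounding (Hahn et al., 2018). Song and Liang (2023) control shrinkage of the signals through a flatness assumption in their sufficient conditions for exact posteriors. In other problems, iteration is known to improve statistical guarantees (Zhang, 2013; Zhang and Zhou, 2020). The recent results of Pati (2026) and Caprio, Corenflos and Power (2026) concern the convergence of CAVI itself.

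We use the following assumptions.

- **(C1)** *Dimension and group sizes*: $G\to\infty$, $p=o(n)$, and $p_g\le d$ for a fixed integer $d\ge2$.
- **(C2)** *Bounded eigenvalues*: the eigenvalues of $A$ lie in $[1/K,K]$ for a fixed $K>1$.
- **(C3)** *Minimum signal*: $|S|=q\ge1$, and $\sqrt n\|\beta^0_g\|/\sigma\ge u$ for all $g\in S$.

The threshold function is
$$\psi(\eta)=q^{1/\gamma}+\min\{q^{1+1/\gamma}\eta,\ q^{(1+1/\gamma)/2}\}.$$
For VGPenCR it equals $\sqrt q+\min(q^{3/2}\eta,q^{3/4})$.

The lower bounds use the *hub design*. Fix $\rho\in(0,1/2]$, let $q<G$, and let every group have size $d$. Take $S=\{1,\dots,q\}$, write $\star=q+1$, and set
$$A_{gg}=I_d\ \ (g\le G),\qquad A_{g\star}=A_{\star g}=\frac{\rho}{\sqrt q}I_d\ \ (g\le q), \tag{5}$$
with all other blocks zero. It is realized by $X=\sqrt n\,OA^{1/2}$, where the columns of $O$ are orthonormal and centered. Its eigenvalues lie in $[1-\rho,1+\rho]$, so (C2) holds with $K=2$. Since $\rho$ can be any small constant, the design can be arbitrarily close to orthogonal.

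Our first result is the lower bound along the run.

**Theorem 1.** *Assume (C1), let $q\to\infty$, and use the hub design and the least squares start. Let $\eta\ge0$ be a deterministic sequence, and suppose that $u^2\ll\psi(\eta)$. Then there is a $\beta^0$ satisfying (C3), with $\max_g\|\beta^0_g\|\to0$, for which the following holds with probability tending to one. For all $\lambda\ge0$, $\tau>0$ and $t\ge2$ with $\eta_t\ge\eta$,*
$$\hat S(t,\tau,\lambda)\cap\{1,\dots,\lfloor q/2\rfloor\}\ne\emptyset\quad\Longrightarrow\quad\star\in\hat S(t,\tau,\lambda).$$
*In particular, none of these selected sets equals $S$.*

*Proof outline.* The local precision of an active group grows geometrically until it saturates. The resulting biases add up in the fitted value of group $\star$, which lowers its penalty. The optimality conditions for (2) then force $\star$ into the model. See section C.1. ∎

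The conclusion is simultaneous in $(t,\tau,\lambda)$, so it covers cross-validation and data-dependent stopping. With $\eta=0$ it covers every tuning with $t\ge2$. The next result removes the dependence on the start.

**Theorem 2.** *Assume (C1), let $q\to\infty$, and use the hub design. If $u^2\ll q^{(1+1/\gamma)/2}$, there is a $\beta^0$ satisfying (C3) for which the following holds with probability tending to one. For all $\tau\ge1/n$, all fixed points of (4) and all $\lambda\ge0$, the estimate (2) selects $\star$ whenever it selects any active group.*

*Proof outline.* At every fixed point the active precisions are saturated, so the last step in the proof of Theorem 1 applies. See section C.2. ∎

A maximizer of the mean-field evidence lower bound is a fixed point, so solving the variational problem exactly does not help. Nor does a larger $\gamma$ remove the effect. It makes the early exponent $1/\gamma$ small, but the late exponent stays above $1/2$.

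The upper bound involves the following measure of dependence on the inactive groups:
$$\omega=\sup_{\Delta}\ \max_{g\le G}\ \sum_{h\notin S}\big\|[(A+\Delta)^{-1}]_{gh}\big\|.$$
The supremum is over $\Delta=\mathrm{BlockDiag}(\delta_gI_{p_g})$ with all $\delta_g\ge0$. Under (C1) and (C2), the Cauchy–Schwarz inequality gives $\omega\le K\sqrt{dG}$.

Often $\omega$ is bounded. Join $g$ and $h$ when $A_{gh}\ne0$. If each connected component has at most $k$ inactive groups, then $\omega\le kK$, so the hub design has $\omega\le2$. If instead $A_{gg}=I$ and $\sum_{h\ne g}\|A_{gh}\|\le\rho'<1$ for all $g$, a Neumann series gives $\omega\le1/(1-\rho')$.

**Theorem 3.** *Assume (C1) to (C3) and use the least squares start. Let $t\ge2$ and $\tau\ge1/n$ be deterministic sequences. If*
$$u^2\gg\psi(\eta_t)+\big\{q^{1/(\gamma+1)}+q^{1/\gamma}\omega^2\min(\eta_t,1)^2\big\}\log G, \tag{6}$$
*then there is a deterministic sequence $\lambda$ such that $P\{\hat S(t,\tau,\lambda)=S\}\to1$.*

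*Proof outline.* We bound the distance of each iterate from least squares, group by group. We then show that the minimizer restricted to $S$ is the unrestricted minimizer, by the primal-dual witness method of Wainwright (2009). See section D. ∎

**Corollary 1.** *In the setting of Theorem 3, let $\gamma=2$ and $q\ge(\log G)^6$. Then (6) reduces to $u^2\gg\psi(\eta_t)$, which matches Theorem 1, in each of the following cases:*

*(a) $\omega=O(1)$, with $t$ arbitrary;*

*(b) $t$ is fixed and $\tau^{-2}=O(n/p)$, in which case $\psi(\eta_t)\asymp\sqrt q$;*

*(c) $G\log G=O(q^{7/4})$ and $\eta_t=O(q^{-3/4})$.*

*Proof.* Since $q^{1/3}\log G\le\sqrt q$, it suffices to show that
$$\omega^2\min(\eta_t,1)^2\log G=O\{1+\min(q\eta_t,q^{1/4})\}.$$
In (a), the left side is $O\{\min(\eta_t,1)q^{1/6}\}$. In (b), $\eta_t^2=O\{1/(np)\}$ and $\omega^2=O(G)$, so both the left side and $q\eta_t$ tend to zero. In (c), the left side is $O(q^{7/4}\eta_t^2)$, which is both $O(q\eta_t)$ and $O(q^{1/4})$. ∎

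Cases (b) and (c) allow every design satisfying (C2). Case (b) contains the range of $\tau$ assumed by Yu and Dang. For equal signals, a free choice of credible level thus lowers their requirement from $q^2p$ to $\sqrt q$, and no further. Case (c) covers the whole rise from $\sqrt q$ to $q^{3/4}$.

These limits belong to the procedure. Under (C1) and (C2), $\max_g\sqrt n\|\hat\beta_{LS;g}-\beta_g^0\|=O_p(\sqrt{\log G})$, so thresholding least squares recovers $S$ as soon as $u^2\gg\log G$.

## 5 An example with a cutoff in the number of cycles

The two bounds can be applied to the same regression problem.

**Corollary 2.** *Assume (C1), take $\gamma=2$ and a fixed $\tau$, and use the hub design and the least squares start. Suppose that $q\ge(\log G)^6$ and $\sqrt q\ll u^2\ll q^{3/4}$. Put*
$$t^*=\frac{\log(n\tau u^2q^{-3/2})}{\log\nu},$$
*which tends to infinity, and let $k_n\to\infty$ arbitrarily slowly. There is a $\beta^0$ satisfying (C3) such that:*

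*(a) for every deterministic sequence $2\le t\le t^*-k_n$, some deterministic $\lambda$ gives $P\{\hat S(t,\tau,\lambda)=S\}\to1$;*

*(b) with probability tending to one, $\hat S(t,\tau,\lambda)\ne S$ for all $t\ge t^*+k_n$ and all $\lambda\ge0$.*

*Proof.* We have $q^{3/2}\eta_t=\nu^{t-t^*}u^2$. Theorem 1 with $\eta=\nu^{k_n}u^2q^{-3/2}$ gives $\beta^0$ and (b). In (a), $\psi(\eta_t)\le\sqrt q+\nu^{-k_n}u^2\ll u^2$, so Corollary 1(a) applies. ∎

For instance, take $\tau=1$, $d=2$, $G=\lfloor n^{3/4}\rfloor$, $q=\lfloor n^{1/2}\rfloor$ and $u^2=q^{5/8}$. Assumptions (B1) to (B4) of Yu and Dang hold. Two cycles give consistent selection, and consistency is lost after about $(9/16)\log_{3/2}n$ cycles.

This does not contradict their Theorem 2 on the benefit of further cycles. That theorem concerns fixed $t$, much stronger signals, and an ellipsoid whose radius is prescribed to decrease with $t$.

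## 6 Conclusion

The number of CAVI cycles acts as a statistical tuning parameter in VGPenCR. Under the conditions of Corollary 1(a), the worst-case signal requirement rises from $\sqrt q$ to $q^{3/4}$ as the algorithm proceeds. The rise takes about $\tfrac14\log_\nu q$ cycles.

The analysis has limits. The lower bounds are worst-case statements, and further cycles may help on other designs. At late cycles the matching upper bound needs control of $\omega$, so some well-conditioned designs might require more than $q^{3/4}$. The penalty level in Theorem 3 is not chosen from the data. For $n\tau<1$ we prove only the lower bound, and only from the least squares start.

## References

Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *J. Amer. Statist. Assoc.* 107, 1610–1624.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

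Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13, 163–182.

Pati, D. (2026). Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66, 409–442.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electron. J. Stat.* 5, 688–749. arXiv:1001.5176.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Wei, F. and Huang, J. (2010). Consistent group selection in high-dimensional linear regression. *Bernoulli* 16, 1369–1384.

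Xu, Z., Schmidt, D. F., Makalic, E., Qian, G. and Hopper, J. L. (2016). Bayesian grouped horseshoe regression with application to additive models. In *AI 2016: Advances in Artificial Intelligence*. Springer.

Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 49–67.

Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. *Ann. Statist.* 48, 2575–2598.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2277–2293.

Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet–Laplace global-local shrinkage priors. *Bayesian Anal.* 13, 823–844.

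Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

---

# Supplementary material

## A Primer to proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\tau$, $\lambda$ or the cycle. Statements are for sufficiently large $n$, and the required size of $n$ is uniform over the cycles of a run. Let $N$ be the complement of $S$, and write $\|x\|_A^2=x^\top Ax$.

**Standardization.** Put
$$\theta=\frac{\sqrt n\,\beta^0}{\sigma},\qquad z=\frac{\sqrt n\,\hat\beta_{LS}}{\sigma}\sim N(\theta,A^{-1}),\qquad\xi=Az,\qquad T=n\tau,$$
$$\mu^{(t)}=\frac{\sqrt n\,\mu_\beta^{(t)}}{\sigma},\qquad\delta_g^{(t)}=\frac{m_g^{(t)}}{T},\qquad\phi_t=\frac1{\sigma^2m^{(t)}}.$$
Let $\Delta^{(t)}=\mathrm{BlockDiag}(\delta_g^{(t)}I_{p_g})$ and $V^{(t)}=(A+\Delta^{(t)})^{-1}$. With the convention $0'=0$, the updates (4) become $\mu^{(t)}=V^{(t')}\xi$ and
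$$\delta_g^{(t+1)}=(p_g+1)\Big\{\frac{2}{T^{-1}+\delta_g^{(t)}}+v_g^{(t)}\Big\}^{-1},\qquad v_g^{(t)}=\frac{\|\mu_g^{(t)}\|^2}{\phi_t}+\operatorname{tr}V_{gg}^{(t)}, \tag{A.1}$$
$$\phi_{t+1}=\frac{(2s+\mathrm{RSS})/\sigma^2+p\phi_t+Q_t}{2r+n+p},\qquad Q_t=\mu^{(t)\top}\Delta^{(t)}\mu^{(t)}+\|\mu^{(t)}-z\|_A^2. \tag{A.2}$$
The least squares start is $\Delta^{(0)}=0$, $\mu^{(0)}=z$ and $\phi_0=\mathrm{RSS}/\{\sigma^2(n-p)\}$.

Since $\mathrm{RSS}/\sigma^2\sim\chi^2_{n-p-1}$ and $\|z-\theta\|_A^2\sim\chi^2_p$, the event
$$\mathcal E=\{3/4\le\mathrm{RSS}/(n\sigma^2)\le5/4,\ \ \|z-\theta\|_A^2\le2p\}$$
has probability tending to one.

**Optimality conditions.** At cycle $t$, write $\mu=\mu^{(t)}$, $H=A+\Delta^{(t)}$ and $w_g=\sqrt n\,\hat u_g/\sigma$. From now on, $b$ denotes a standardized coefficient vector $\sqrt n\beta/\sigma$. Problem (2) is equivalent to minimizing
$$\tfrac12(b-\mu)^\top H(b-\mu)+\Lambda\sum_g\sqrt{p_g}\,w_g^{-\gamma}\|b_g\|,\qquad\Lambda=\tfrac12\phi_t\lambda(\sqrt n/\sigma)^{\gamma-1}. \tag{A.3}$$
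The minimizer is unique. With $f=H(\mu-b)$, it is characterized by
$$w_g^\gamma\|f_g\|\le\Lambda\sqrt{p_g}\ \text{ for all }g,\qquad f_g=\Lambda\sqrt{p_g}\,w_g^{-\gamma}\frac{b_g}{\|b_g\|}\ \text{ if }b_g\ne0. \tag{A.4}$$
If $\phi_t\le2$, then (3) and $\operatorname{tr}V^{(t)}_{gg}\le dK$ give
$$\|\mu_g\|\le w_g\le\|\mu_g\|+C. \tag{A.5}$$

**The threshold function.** Define
$$R(\eta)=u^{-2}q^{1/\gamma}\{1+q\min(\eta,u^{-2})\}.$$
Put $x_1=q^{1/\gamma}/u^2$, $x_2=q^{1+1/\gamma}\eta/u^2$ and $x_3=q^{(1+1/\gamma)/2}/u^2$. Then $\psi(\eta)/u^2=x_1+\min(x_2,x_3)$ and $R(\eta)=x_1+\min(x_2,x_3^2)$. Hence
$$u^2\ll\psi(\eta)\ \Rightarrow\ R(\eta)\to\infty,\qquad u^2\gg\psi(\eta)\ \Rightarrow\ R(\eta)\to0. \tag{A.6}$$

## B Properties of the CAVI iterates

Both lemmas assume (C1), (C2) and the least squares start.

**Lemma 1.** *For every $t\ge1$ and every $g$:*

*(i) $\delta_g^{(t)}\le\min\{3\eta_t,\ (d+1)/v_g^{(t-1)},\ 2(K+\delta_g^{(t-1)})\}$;*

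*(ii) if $T\ge1$, then $\delta_g^{(t)}\le(d+1)K$;*

*(iii) if $p_g=d$ and $v_g^{(k)}\le\bar v$ for all $k<t$, then $1/\delta_g^{(t)}\le1/\eta_t+\bar v/(d-1)$.*

*Proof.* (i) Dropping $v_g$ from (A.1) gives $\delta_g^{(t)}\le\nu(T^{-1}+\delta_g^{(t-1)})$. Since $\nu\ge3/2$,
$$\delta^{(t)}_g\le(\nu+\dots+\nu^t)/T\le3\eta_t.$$
Dropping the other term in (A.1) gives $\delta_g^{(t)}\le(p_g+1)/v_g^{(t-1)}$. By the Schur complement formula, $V_{gg}\succeq(A_{gg}+\delta_gI)^{-1}$, so $v_g\ge p_g/(K+\delta_g)$ at every cycle. These two facts give the remaining bounds.

(ii) If $T\ge1$, then $T^{-1}\le K$. Using $v_g\ge p_g/(K+\delta_g)$ in (A.1), we obtain
$$\delta_g^{(t)}\le\frac{d+1}{d+2}\,(K+\delta_g^{(t-1)}). \tag{B.1}$$
The claim follows by induction.

(iii) By (A.1), $1/\delta_g^{(1)}\le T/\nu+\bar v/(d+1)$. For $1\le k<t$, we also have $1/\delta_g^{(k+1)}\le1/(\nu\delta_g^{(k)})+\bar v/(d+1)$. Sum the geometric series and use $\nu/(\nu-1)=(d+1)/(d-1)$. ∎

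Call cycle $k$ *regular* if $\phi_k\in[1/2,2]$ and $\|\mu_g^{(k)}-\theta_g\|\le\|\theta_g\|/2$ for all $g\in S$.

**Lemma 2.** *On $\mathcal E$, for all large $n$ and all $\tau>0$, if cycles $0,\dots,k$ are regular, then $\phi_{k+1}\in[1/2,2]$ and*
$$\delta_g^{(j)}\|\theta_g\|^2\le8(d+1)\qquad(g\in S,\ j\le k+1). \tag{B.2}$$

*Proof.* Regularity gives $v_g^{(j-1)}\ge\|\theta_g\|^2/8$ for $1\le j\le k+1$. So (B.2) follows from Lemma 1(i).

The vector $\mu=\mu^{(k)}$ minimizes $\|b-z\|_A^2+b^\top\Delta^{(k')}b$. Comparison with $b=\theta$ gives
$$\|\mu-z\|_A^2+\mu^\top\Delta^{(k')}\mu\le2p+8(d+1)q\le Cp.$$
It follows that $\|\mu_N\|^2\le\|\mu-\theta\|^2\le Cp$.

By regularity and (B.2), the active groups contribute at most $Cq$ to $\mu^\top\Delta^{(k)}\mu$. For the inactive groups, $\delta_h^{(k)}\le2(K+\delta_h^{(k')})$, so they contribute at most $2K\|\mu_N\|^2+2\mu^\top\Delta^{(k')}\mu\le Cp$.

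Thus $Q_k\le Cp$. By (A.2), $\phi_{k+1}=\mathrm{RSS}/(n\sigma^2)+O(p/n)$, which lies in $[1/2,2]$. ∎

## C Lower bounds

### C.1 Proof of Theorem 1

Increasing $u$ only strengthens (C3), so we may assume that $u^2\ge q^{1/(2\gamma)}$. The condition $u^2\ll\psi(\eta)$ is preserved, and now $\log q\ll u^2\ll q$.

Put $U^2=\max\{u^2,\min(1/\eta,q)\}$, with $1/0=\infty$. For a unit vector $e_1\in\mathbb R^d$, take
$$\theta_g=ue_1\quad(g\le q/2),\qquad\theta_g=Ue_1\quad(q/2<g\le q).$$
We call the groups $g\le q/2$ *weak*. Since $U^2\le q=o(n)$, we have $\max_g\|\beta_g^0\|\to0$.

**Step 1: a good event.** The vector $z_\star$ has the law $N\{0,(1-\rho^2)^{-1}I_d\}$, which does not depend on $n$. Let $x$ be the unit vector bisecting $e_1$ and $z_\star/\|z_\star\|$. Because $d\ge2$, almost surely
$$x^\top e_1=x^\top z_\star/\|z_\star\|>0.$$
Fix $c_0\in(0,1)$. We work on the intersection of $\mathcal E$ with the event
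$$\max_{g\le q}\|z_g-\theta_g\|\le C\sqrt{\log q},\qquad c_0\le\|z_\star\|\le1/c_0,\qquad x^\top e_1\ge c_0.$$
Its probability tends to one if we let $n\to\infty$ and then $c_0\to0$. It therefore suffices to prove the conclusion on this event for large $n$. The rest of the argument is deterministic and uniform in $(t,\tau,\lambda)$, with constants that may depend on $c_0$ and $\rho$.

Put $a=\rho/\sqrt q$. For $g\le q$ we have $\xi_g=z_g+az_\star$, so
$$\|\xi_g-\theta_g\|\le C\sqrt{\log q}=o(u),\qquad x^\top\xi_g\ge c_0\|\theta_g\|/2. \tag{C.1}$$

For any nonnegative precisions, put $\kappa_g=\delta_g/(1+\delta_g)$. Solving $(A+\Delta)\mu=\xi$ and using $\xi_\star-a\sum_{g\le q}\xi_g=(1-\rho^2)z_\star$, we get
$$\mu_g=\frac{\xi_g-a\mu_\star}{1+\delta_g}\quad(g\le q),\qquad D\mu_\star=(1-\rho^2)z_\star+a\sum_{g\le q}\kappa_g\xi_g, \tag{C.2}$$
where
$$D=D(\Delta)=1+\delta_\star-a^2\sum_{g\le q}\frac1{1+\delta_g}\in[1-\rho^2,\ 1+\delta_\star].$$

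**Step 2: every cycle is regular.** Suppose that $\delta_g\|\theta_g\|^2\le C$ for all $g\le q$. Then $\kappa_g\|\xi_g\|\le C/u$, and (C.1) and (C.2) give
$$a\|\mu_\star\|\le C(q^{-1/2}+u^{-1}),\qquad\max_{g\le q}\|\mu_g-\theta_g\|\le C\sqrt{\log q}. \tag{C.3}$$
Cycle 0 is regular. If cycles $0,\dots,k$ are regular, Lemma 2 gives $\phi_{k+1}\in[1/2,2]$ and the precision bound needed to apply (C.3) to $\mu^{(k+1)}$. By induction, every cycle is regular and satisfies (B.2) and (C.3).

**Step 3: the fitted hub is large.** Regularity gives $v_g^{(k)}\le C\|\theta_g\|^2$ for $g\le q$, and (B.2) gives $\delta_g^{(k)}\le1$. By Lemma 1(iii),
$$\kappa_g^{(k)}\ge c\min(\eta_k,\|\theta_g\|^{-2})\qquad(k\ge1,\ g\le q).$$
Each term in the formula for $D\mu_\star$ has a nonnegative inner product with $x$. For $k\ge2$ we have $k'\ge1$ and $\eta_{k'}\ge\eta_k/\nu$. Keeping the term in $z_\star$ and either half of the active groups, we obtain
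$$x^\top\mu_\star^{(k)}\ge\frac{c\{1+\sqrt q\min(\eta_kW,W^{-1})\}}{1+\delta_\star^{(k')}}\qquad\text{for }W\in\{u,U\}. \tag{C.4}$$

We claim that $\delta_\star^{(k)}\le12$ for all $k$. With $K=2$, Lemma 1(i) gives $\delta_\star^{(1)}\le4$ and $\delta^{(2)}_\star\le12$. Let $k\ge3$ and assume the claim for the earlier cycles.

- If $\eta_{k-1}<1$, Lemma 1(i) gives $\delta_\star^{(k-1)}\le3$, and then $\delta_\star^{(k)}\le10$.
- If $\eta_{k-1}\ge1$, then (C.4) with $W=u$ gives $\|\mu_\star^{(k-1)}\|\ge c\sqrt q/u\to\infty$. Hence $\delta_\star^{(k)}\le2(d+1)/\|\mu_\star^{(k-1)}\|^2\le12$.

This proves the claim.

Now let $t\ge2$ and $\eta_t\ge\eta$. By (C.4) with $W=U$,
$$w_\star\ge x^\top\mu_\star^{(t)}\ge c\{1+q\min(\eta,u^{-2})\}^{1/2}. \tag{C.5}$$
Indeed, if $\eta\le1/q$, the constant term in (C.4) suffices. If $1/q<\eta<u^{-2}$, then $U=\eta^{-1/2}$ and $\min(\eta U,U^{-1})=\sqrt\eta$. If $\eta\ge u^{-2}$, then $U=u$ and this minimum is $1/u$.

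**Step 4: the hub is selected.** Suppose that the minimizer $b$ of (A.3) has $b_\star=0$ and selects a weak group. Write $\delta_g=\delta_g^{(t)}$, and for $g\le q$ put
$$\tilde\mu_g=(1+\delta_g)\mu_g+a\mu_\star.$$
Then $f_g=\tilde\mu_g-(1+\delta_g)b_g$. By (A.4),
$$f_g=\min\{\|\tilde\mu_g\|,\ \Lambda\sqrt d\,w_g^{-\gamma}\}\frac{\tilde\mu_g}{\|\tilde\mu_g\|},$$
and $b_g\ne0$ exactly when $\Lambda\sqrt d\,w_g^{-\gamma}<\|\tilde\mu_g\|$.

By (B.2), (C.3) and (A.5), both $\|\tilde\mu_g-\theta_g\|$ and $\big|w_g-\|\theta_g\|\big|$ are $o(u)$, uniformly in $g\le q$. In particular, $x^\top\tilde\mu_g\ge c_0\|\tilde\mu_g\|/2$. Since a weak group is selected, $\Lambda\le Cu^{\gamma+1}$. Therefore $x^\top f_g\ge c\Lambda u^{-\gamma}$ for every weak group, and $x^\top f_g\ge0$ for the other active groups.

Substituting $\mu_g-b_g=(f_g-a\mu_\star)/(1+\delta_g)$ into the hub row of $f=H(\mu-b)$ gives
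$$f_\star=D(\Delta^{(t)})\,\mu_\star+a\sum_{g\le q}\frac{f_g}{1+\delta_g}.$$
Because $x^\top\mu_\star>0$, this identity and (A.4) imply
$$c\Lambda\sqrt q\,u^{-\gamma}<x^\top f_\star\le\Lambda\sqrt d\,w_\star^{-\gamma}.$$
This is impossible if $\Lambda=0$. If $\Lambda>0$, it gives
$$q^{1/\gamma}w_\star^2\le Cu^2. \tag{C.6}$$
But (C.5) and (A.6) give $q^{1/\gamma}w_\star^2/u^2\ge cR(\eta)\to\infty$, a contradiction. ∎

### C.2 Proof of Theorem 2

As before, assume that $u^2\ge q^{1/(2\gamma)}$. Take $\theta_g=ue_1$ for all $g\le q$, so that every active group is weak, and work on the event of Step 1.

Consider any fixed point with $T\ge1$. Inequality (B.1) uses only the update (A.1), so it gives $\delta_g\le(d+1)K$ for all $g$. Equation (A.1) also gives
$$\delta_gv_g=d+1-\frac{2\delta_g}{T^{-1}+\delta_g}\in[d-1,d+1]. \tag{C.7}$$
Hence $\mu^\top\Delta\mu\le(d+1)G\phi$. Since $z-\mu=A^{-1}\Delta\mu$, we also have $\|z-\mu\|_A^2\le K\|\Delta\mu\|^2\le Cp\phi$. Now (A.2) reads
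$$\phi\{n+O(p)\}=(2s+\mathrm{RSS})/\sigma^2,$$
so $\phi\in[1/2,2]$.

By (C.2) and $\rho\le1/2$,
$$a\|\mu_\star\|\le a\|z_\star\|+\frac{\rho^2}{1-\rho^2}\max_{g\le q}\|\xi_g\|\le\{1/3+o(1)\}u.$$
The precisions are bounded, so (C.2) gives $\|\mu_g\|\ge cu$ for $g\le q$. By (C.7), $\delta_g\le C/u^2$, and therefore (C.3) holds.

It follows that $v_g\le Cu^2$, and (C.7) now gives $\delta_g\ge c/u^2$ for $g\le q$. Since $\delta_\star$ is bounded, (C.1) and (C.2) yield
$$w_\star\ge x^\top\mu_\star\ge c\sqrt q/u.$$

If an active group were selected without $\star$, Step 4 would give (C.6), and hence $q^{1+1/\gamma}\le Cu^4$. This contradicts the assumption on $u$. ∎

## D Proof of Theorem 3

Define the deterministic quantities
$$L=\{q\min(\eta_t,u^{-2})\}^{1/2},\qquad B=L+\omega\min(\eta_t,1)\sqrt{\log G},\qquad Y=B+\sqrt{\log G}.$$
By (6) and (A.6),
$$\sqrt q\,(1+B)^\gamma\ll u^\gamma,\qquad\sqrt q\,Y^{\gamma+1}\ll u^{\gamma+1}. \tag{D.1}$$
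In particular, $Y\ll u$.

Let $\check z=A_{SS}^{-1}\xi_S$ be the standardized least squares estimate on the true groups. Consider the blocks
$$z_g-\theta_g\ \ (g\le G),\qquad\check z_g-\theta_g\ \ (g\in S),\qquad\xi_h-A_{hS}\check z\ \ (h\in N).$$
Each is centered Gaussian with covariance at most $KI$. With probability tending to one, all of them have norm at most $C\sqrt{\log G}$. We work on the intersection of this event with $\mathcal E$.

**Step 1: the iterates.** Cycle 0 is regular. Suppose that cycles $0,\dots,k-1$ are regular, where $1\le k\le t$. Lemmas 1 and 2 give $\phi_k\in[1/2,2]$ and, for all $j\le k$,
$$\max_{g\in S}\delta_g^{(j)}\le C\min(\eta_t,u^{-2}),\qquad\sum_{g\in S}(\delta_g^{(j)})^2\|\theta_g\|^2\le CL^2,\qquad\max_{h\in N}\delta_h^{(j)}\le C\min(\eta_t,1). \tag{D.2}$$
We have $\mu^{(k)}-z=-V^{(k')}\Delta^{(k')}z$. Split $z$ into its active and inactive parts. Using $\|V^{(k')}\|\le K$ for the first and the definition of $\omega$ for the second,
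$$\max_g\|\mu_g^{(k)}-z_g\|\le K\|\Delta_{SS}^{(k')}z_S\|+\omega\max_{h\in N}\delta_h^{(k')}\|z_h\|\le CB.$$
Hence $\max_g\|\mu_g^{(k)}-\theta_g\|\le CY=o(u)$, and cycle $k$ is regular. By induction these bounds hold through cycle $t$. By (A.5),
$$\big|w_g-\|\theta_g\|\big|\le CY\quad(g\in S),\qquad w_h\le\|z_h\|+C(1+B)\le CY\quad(h\in N). \tag{D.3}$$

**Step 2: the restricted minimizer keeps every active group.** Choose
$$\lambda=4C_1Y^{\gamma+1}(\sigma/\sqrt n)^{\gamma-1},$$
where $C_1$ is a large constant fixed in Step 3. Then $C_1Y^{\gamma+1}\le\Lambda\le4C_1Y^{\gamma+1}$. The constants $C$ below do not depend on $C_1$.

Let $b$ minimize (A.3) subject to $b_N=0$, and let $f=H(\mu-b)$. Then (A.4) holds for $g\in S$, so $\|f_S\|\le C\Lambda\sqrt q\,u^{-\gamma}$.

Write $H\mu=\xi+\ell$, where $\ell=(\Delta^{(t)}-\Delta^{(t')})\mu$. Step 1 gives
$$\|\ell_S\|+\|\Delta_{SS}^{(t)}\check z\|\le CL,\qquad\max_{h\in N}\|\ell_h\|\le CY.$$
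The active rows of $f=H(\mu-b)$ can be written as
$$b_S-\check z=H_{SS}^{-1}\big(\ell_S-\Delta^{(t)}_{SS}\check z-f_S\big). \tag{D.4}$$
Thus $\|b_S-\check z\|\le C(L+\Lambda\sqrt q\,u^{-\gamma})$, which is $o(u)$ by (D.1). It follows that $b_g\ne0$ for every $g\in S$. Since $\Lambda u^{-\gamma}=o(Y)$, we also have
$$\|b_S-\theta_S\|\le C\sqrt q\,Y. \tag{D.5}$$

**Step 3: no inactive group enters.** Define the deterministic vector $f^0$ by $f_g^0=\sqrt{p_g}\,\theta_g/\|\theta_g\|^{\gamma+1}$ for $g\in S$. We have
$$\Big\|\frac{b_g}{\|b_g\|}-\frac{\theta_g}{\|\theta_g\|}\Big\|\le\frac{2\|b_g-\theta_g\|}{\|\theta_g\|}.$$
Together with (A.4) and (D.3), this gives
$$\|f_g/\Lambda-f_g^0\|\le C(\|b_g-\theta_g\|+Y)\,u^{-\gamma-1}.$$
By (D.2), $\|H_{SS}^{-1}-A_{SS}^{-1}\|\le Cu^{-2}$, and $\|f^0\|\le\sqrt{dq}\,u^{-\gamma}$ by definition. Combining these bounds with (D.5),
$$\|H_{SS}^{-1}f_S/\Lambda-A_{SS}^{-1}f^0\|\le C\sqrt q\,Yu^{-\gamma-1}. \tag{D.6}$$

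For $h\in N$, put $\alpha_h=\|A_{hS}A_{SS}^{-1}f^0\|$. These numbers are deterministic, and $\sum_{h\in N}\alpha_h^2\le K^4dq\,u^{-2\gamma}$. By (D.4),
$$f_h=(\xi_h-A_{hS}\check z)+\ell_h-A_{hS}H_{SS}^{-1}\big(\ell_S-\Delta_{SS}^{(t)}\check z\big)+A_{hS}H_{SS}^{-1}f_S.$$
The first three terms have norm at most $CY$. Using (D.6) for the last term and (D.3) for the weight, we get
$$\frac{w_h^\gamma\|f_h\|}{\Lambda}\le\frac{C}{C_1}+C\,\frac{\sqrt q\,Y^{\gamma+1}}{u^{\gamma+1}}+C\alpha_h(\|z_h\|+1+B)^\gamma.$$

Choose $C_1$ so that the first term is at most $1/2$. The second term tends to zero by (D.1). For the third, each $z_h$ is centered Gaussian with covariance at most $KI$, so by (D.1)
$$E\max_{h\in N}\alpha_h^2(\|z_h\|+1+B)^{2\gamma}\le C(1+B)^{2\gamma}\sum_{h\in N}\alpha_h^2\le\frac{Cq(1+B)^{2\gamma}}{u^{2\gamma}}\to0.$$

With probability tending to one, therefore, $w_h^\gamma\|f_h\|<\Lambda\le\Lambda\sqrt{p_h}$ for all $h\in N$. Then $b$ satisfies (A.4) for every group, so it is the minimizer of (A.3). Its set of nonzero groups is $S$. ∎
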